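# Optimal P-spline rates in censored location-scale varying coefficient models without estimating the censoring distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a location-scale varying coefficient model with a right censored response, in which the variance or the standard deviation also has varying coefficient form. The P-spline rates of Hendrickx, Janssen and Verhasselt (2018) contain the error of an estimated censoring distribution and truncation terms. We construct synthetic responses that need neither such an estimate nor a truncation point. The error density must satisfy a boundedness condition and be positive on an interval that follow-up reaches at every covariate value. Apart from this, the conditionally independent censoring may depend on the covariates in any way. If the standard deviation is not itself a varying coefficient function, the regression coefficients are estimated at the complete-data rate, even when the right tail is never observed. If it is, we add a regularity and follow-up condition, with index $a$, on the tail of the pooled residuals. The rate for smoothness $r>1$ is then $n^{-r/(2r+1)}+n^{-a}$, which is minimax. The initial estimator uses known bounds on the model functions and an exponentially large finite search.

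**keywords:** Censoring, Location-scale model, Minimax rate, P-splines, Rank tests, Varying coefficient model

## 1 Introduction

In a varying coefficient model (VCM, [13]) the effect of each regressor is an unknown function of a further covariate. With complete data, coefficient functions of smoothness $r$ can be estimated at the optimal rate $n^{-r/(2r+1)}$ of [24], for instance by P-splines ([8], [1]). Under right censoring it is customary to smooth synthetic responses instead. These are built from the conditional survival function $G$ of the censoring time ([18], [9]) or from a fitted regression model ([4], [15]). Yang et al. [29] combined the first type with smooth backfitting in a VCM.

Hendrickx, Janssen and Verhasselt [14] treated both types with P-splines. For their model-based estimator, which assumes a VCM for the variance too, their Theorem 1 states that
$$
\|\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2\|_{L_2}=O_p\Big(\frac{K^{1/2}+\log n}{n^{1/2}}+\rho_n+\frac{K^{3/2}\lambda_{\max}}{n}+K^{-1/2}\sup_{\mathbf u,\mathbf x}\Big\{\tau_1\sup_{t\le\tau_1}|\hat G-G|+\kappa+\kappa_\sigma\Big\}\Big).\tag{1.1}
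$$
Here $K$ is the number of B-splines, $\rho_n$ the approximation error, $\lambda_{\max}$ the largest smoothing parameter and $\tau_1$ a truncation point. The terms $\kappa,\kappa_\sigma$ measure the tail beyond $\tau_1$. The centre $\tilde{\boldsymbol\beta}_2$ corresponds to a truncated mean. Their model-free estimator is centred at the true $\boldsymbol\beta$, but its bound also contains $\hat G-G$ and $\kappa$. Both results therefore need a uniformly consistent estimate of a function of time and all covariates, and a negligible tail at every covariate value.

Doubly robust transformations ([21], [22]) replace the error of $\hat G$ by a product of two nuisance errors. The theory in [22] needs no location-scale structure, but it requires this product to be small and the probability of complete follow-up to be bounded below.

Rank methods avoid $G$ in homoscedastic linear and partially linear models ([11], [26], [5]). They have also been proposed for a nonparametric location with homoscedastic errors [17]. The debiased rank method of [20] concerns a scalar coefficient and estimates $G$ again. The idea of recovering the tail from pooled residuals is due to Van Keilegom and Akritas [28], who smooth conditional distributions over one covariate. In the homoscedastic linear model, consistency of a residual Kaplan–Meier mean is proved in [19] and [7].

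Our main contribution is an estimator of a nonparametric location and scale, up to two constants, at the complete-data rate. It needs no smoothness of $G$ or of the error density. From it we obtain a version of (1.1) that is centred at $\boldsymbol\beta$ and contains no $\hat G$, $\kappa$ or $\kappa_\sigma$. A tail condition is needed only when the standard deviation is itself a varying coefficient function, and in that case we determine the minimax rate.

Section 2 gives the model and Section 3 the smoother. The synthetic responses are constructed in Section 4. The results are stated in Section 5, and their limitations are discussed in Section 6. Assumptions and proofs are in the Appendix.

## 2 Model description

The covariate $W=(\mathbf U,\mathbf X)$ takes values in a known set $\mathcal W\subset\mathbb R^{2d}$. We assume
$$
Y=m(W)+\sigma(W)\varepsilon,\qquad m(W)=\sum_{p=1}^d\beta_p(U_p)X_p,\qquad \sigma^\nu(W)=\sum_{p=1}^d\gamma_p(U_p)X_p,\tag{2.1}
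$$
with $\nu\in\{1,2\}$ known. The model behind (1.1) has $\nu=2$. The response is nonnegative. The censoring time $C\in[0,\infty]$ may have atoms.

The error $\varepsilon$ has mean zero and is independent of $(W,C)$. Its distribution function $F$ is unknown, and we write $\bar F=1-F$. We do not normalize its variance, which may be infinite. The data are $n$ independent copies of $(Z,\Delta,W)$, with $Z=\min(Y,C)$ and $\Delta=1\{Y\le C\}$. Put
$$
C^\circ=\frac{C-m(W)}{\sigma(W)},\qquad e^\circ=\min(\varepsilon,C^\circ),\qquad M(t)=\int_t^\infty\bar F(x)\,dx .
$$

Let $\|\cdot\|_q$ denote the $L_q$-norm under the law of $W$. Let $\mathcal V$ be the space of functions $\sum_ph_p(u_p)x_p$ with square integrable $h_p$, and define
$$
D_\sigma=\inf_{h\in\mathcal V}\|\sigma-h\|_2 .
$$
Under our assumptions $\mathcal V$ is closed. So either $D_\sigma>0$, or $\sigma(W)=\sum_p\zeta_p(U_p)X_p$ for some $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_d)^\top$.

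## 3 P-spline estimator

For each $p$ take normalized B-splines $B_{p1},\dots,B_{pm_p}$ of fixed degree on equidistant knots, and put $K=\max_pm_p$. Let $R(w)$ be the vector with entries $x_pB_{pl}(u_p)$. We call the functions $R^\top\alpha$ spline functions.

Split the sample into $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $I_2$, of size $n_2$. Write $\|\cdot\|_{(n)}$ for the root mean square over $I_2$. Let $\mathbf R$ have rows $R(W_i)^\top$, $i\in I_2$.

Given responses $\hat{\mathbf Y}^*=(\hat Y_i^*)_{i\in I_2}$, we use the same smoother as [14]:
$$
\hat\alpha=(\mathbf R^\top\mathbf R+\mathbf Q_\lambda)^{-1}\mathbf R^\top\hat{\mathbf Y}^*,\qquad \hat\beta_p=\sum_l\hat\alpha_{pl}B_{pl}.\tag{3.1}
$$
The matrix $\mathbf Q_\lambda$ is block diagonal with blocks $\lambda_p\mathbf D_p^\top\mathbf D_p$, where $\mathbf D_p$ is a difference matrix of fixed order and $0\le\lambda_p\le\lambda_{\max}$.

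## 4 Data transformation

### 4.1 Step 1: location and scale from pairwise comparisons

Let $N$ be the bound in Assumption A.2. Let $N_0$ be a sufficiently large constant, depending only on $N$ and the spline degrees. The candidate set $\Theta_n$ consists of the pairs $\theta=(g,s)$ such that

- $g$ and $s^\nu$ are spline functions with all coefficients in $(K/n)^{1/2}\mathbb Z\cap[-N_0,N_0]$;
- $s\ge1/(2N)$ on $\mathcal W$.

To test $\theta$ against $\theta'=(g',s')$, define
$$
e_i=\frac{Z_i-g(W_i)}{s(W_i)},\qquad \phi_i(t)=\frac{g(W_i)+s(W_i)t-g'(W_i)}{s'(W_i)} .
$$
The affine map $\phi_i$ converts residuals under $\theta$ into residuals under $\theta'$. Let $\omega_{ij}(\theta,\theta')$ be the sum of the absolute values of the intercept and the slope of $\phi_i-\phi_j$. Put
$$
T_{ij}(\theta,\theta')=\omega_{ij}(\theta,\theta')\,\operatorname{sgn}\{(\phi_i-\phi_j)(e_i\wedge e_j)\}\,\big[\Delta_i1\{e_i<e_j\}-\Delta_j1\{e_j<e_i\}\big].\tag{4.1}
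$$
The last factor is Gehan's score [11]. The sign factor reverses it at the point where, according to $\theta'$, the two residual distributions cross. This allows a wrong scale to be detected without knowledge of the censoring law.

Let $V(\theta,\theta')$ be the average of $T_{ij}(\theta,\theta')-T_{ij}(\theta',\theta)$ over the pairs $i<j$ in $I_1$. Our initial estimator is
$$
\hat\theta=(\hat g,\hat s)\in\arg\min_{\theta\in\Theta_n}\ \max_{\theta'\in\Theta_n}V(\theta,\theta').\tag{4.2}
$$
This way of passing from tests to an estimator is taken from [3] and [2].

### 4.2 Step 2: centring

Ranks cannot distinguish $(m,\sigma)$ from $(m+c\sigma,b\sigma)$. If $D_\sigma>0$, the requirement $m+c\sigma\in\mathcal V$ forces $c=0$. Otherwise $c$ has to be estimated.

Let $\hat F$ be the Kaplan–Meier estimator based on the residuals $\{Z_i-\hat g(W_i)\}/\hat s(W_i)$ and indicators $\Delta_i$, $i\in I_2$. Any remaining mass is placed at the largest residual. Define
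$$
\hat\mu=\int t\,d\hat F(t),\qquad \hat D=\min_\alpha\|\hat s-R^\top\alpha\|_{(n)} .
$$
The synthetic responses are
$$
\hat Y_i^*=\hat g(W_i)+\hat\mu\,\hat s(W_i)\,1\{\hat D\le1/\log n\},\qquad i\in I_2.\tag{4.3}
$$
From now on $\hat{\boldsymbol\beta}$ denotes (3.1) with these responses.

## 5 Asymptotic behavior

**Definition 1.** Let $\rho_n$ be the largest supremum distance of $\beta_p$ and $\gamma_p$ from the span of $B_{p1},\dots,B_{pm_p}$, over $p=1,\dots,d$. In Part 3 below, the $\zeta_p$ are included in this maximum. Put
$$
\delta_n=n^{-1/2}(K^{1/2}+\log n)+\rho_n,\qquad \|\mathbf h\|_{L_2}^2=\sum_p\int h_p^2(u)\,du .
$$

Assumptions A–C are stated in Section 7.1. Assumption A concerns the design and boundedness. Assumption B bounds the error density and requires some interval of errors to be observable. That interval may lie far below the median. Assumption C concerns the right tail, and its main requirement is $M(t)\le N\,P(e^\circ>t)^a$.

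**Theorem 1.** *Let model (2.1) and Assumptions A and B hold.*

1. *For large $n$, with probability at least $1-1/n$,*
$$
\|\hat g-m-c\sigma\|_2+\|\hat s-b\sigma\|_2\lesssim\delta_n,
$$
*where $b>0$ and $c$ depend on the data only through $\hat\theta$, and $b$, $1/b$ and $c$ are bounded.*

2. *If $D_\sigma$ is bounded away from zero, then*
$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L_2}=O_p\big(\delta_n+n^{-1}K\lambda_{\max}\big).
$$

3. *Let $D_\sigma=0$, let Assumption C hold with index $a$, and let $K^{1/2}\delta_n\log^2n\to0$. For every $\tau\in(0,1/2]$ with $\tau(1-a)<a$,*
$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L_2}=O_p\big(K^{1/2-\tau}\delta_n+n^{-1}K\lambda_{\max}+n^{-a}\big).
$$
*When $a>1/3$ one can take $\tau=1/2$.*

*The law of the data may vary with $n$, provided the constants in the assumptions do not.*

**Remark 1.** Part 2 places no condition on follow-up in the tail. For example, let $d=2$ and $X_1\equiv1$, and let $X_2$ be uniform and independent of $\mathbf U$. Suppose $\sigma^2=\gamma_1(U_1)+\gamma_2(U_2)X_2$ with $\gamma_2$ continuous and not identically zero. Then $\sigma$ is not affine in $x_2$, so $D_\sigma>0$. Under Assumptions A and B the complete-data rate is attained even if every subject's follow-up ends before its conditional median.

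**Remark 2.** If $D_\sigma=0$, Part 1 shows that the coefficient functions of $\hat g$ are within $O_p(\delta_n)$ of $\boldsymbol\beta+c\boldsymbol\zeta$, without Assumption C. In a homoscedastic model with $X_1\equiv1$, only an additive constant in $\beta_1$ is then missing.

Some tail condition is needed to recover $c$. Indeed, suppose $P(e^\circ>t)=0<M(t)$. Replacing $\varepsilon$ by $\varepsilon-(\varepsilon-t)_+/2$ leaves the data unchanged and moves $\boldsymbol\beta$ by $-M(t)\boldsymbol\zeta/2$.

**Remark 3.** Assumption C involves the marginal law of $e^\circ$, so one well-observed subpopulation suffices, and it need not be known. Consider the two examples in Remark 3 of [14], taking $\sigma=m$ and $\nu=1$.

(i) Let $Y$ given $W$ be exponential with mean $m(W)$, and let $C$ be exponential with rate $\xi$. The model-free responses of [14] have infinite conditional variance wherever $\xi m(w)\ge1$, which violates their Assumption A.4. Our Assumption C holds with $a=1/(1+\xi m_*)$, for any $m_*$ such that $P\{m(W)\le m_*\}>0$.

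(ii) Let $Y$ given $W$ be uniform on $[0,2m(W)]$, and let $C$ be uniform on $[0,\xi]$. In [14] the condition $2m(w)\le\xi$ is imposed for all $w$. Assumption C holds as soon as $P\{2m(W)<\xi\}>0$.

We now show that the term $n^{-a}$ cannot be improved. Fix a covariate law that satisfies Assumption A.1 and has $X_1\equiv1$. Let $\mathcal P(r,a,N)$ be the set of models (2.1) with this covariate law such that:

- $D_\sigma=0$;
- Assumptions A.2, B and C.1 hold with constant $N$ and index $a$;
- all $\beta_p,\gamma_p,\zeta_p$ have Hölder norm of order $r$ at most $N$.

**Theorem 2.** *Let $r>1$, $0<a\le1$ and $r_n=n^{-r/(2r+1)}+n^{-a}$. Take spline degrees at least $r-1$, $m_p\asymp n^{1/(2r+1)}$ and $\lambda_{\max}\lesssim n^{r/(2r+1)}$. Then $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L_2}=O_p(r_n)$ uniformly over $\mathcal P(r,a,N)$. Conversely, if $N$ is large enough, there is $\epsilon>0$ such that*
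$$
\liminf_{n\to\infty}\ \inf_{\check{\boldsymbol\beta}}\ \sup_{P\in\mathcal P(r,a,N)}P\big(\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_{L_2}\ge\epsilon r_n\big)>0,
$$
*where the infimum is over all estimators.*

The estimator does not use $a$. Over these classes, censoring slows the rate exactly when $a<r/(2r+1)$.

## 6 Summary and further research

In model (2.1), under Assumptions A and B, location and scale can be estimated up to two constants at the complete-data rate without estimating the censoring distribution. The tail of the error matters for at most one scalar in $\boldsymbol\beta$, and Theorem 2 gives its exact cost under Assumption C.1.

These results concern a new estimator and do not sharpen the bounds for the estimators of [14]. Like their second estimator, and unlike their first, ours needs a model for the scale. The search (4.2) runs over $\exp\{O(K\log n)\}$ candidates. Parts 2 and 3 of Theorem 1 use the spline pair $(\hat g,\hat s)$ only through Part 1, so a faster procedure with the same guarantee could replace it. We have not constructed one, and we have not derived a limit distribution.

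## 7 Appendix

### 7.1 Definitions and properties

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions. These factors, and the positive constants $N_1,N_2,\dots$, depend only on the constants in the assumptions and the construction, and on $\tau$. Throughout, $n$ is large and $|\cdot|$ is the Euclidean norm.

**Assumption A.**

1. Each $U_p$ has a density on a compact interval that is bounded away from zero and infinity. The eigenvalues of $E(\mathbf X\mathbf X^\top\mid\mathbf U)$ are bounded away from zero and infinity. The set $\mathcal W$ is bounded.
2. For a known $N$, we have $|\beta_p|,|\gamma_p|\le N$, and $\sigma\ge1/N$ on $\mathcal W$.
3. $K\lesssim\min_pm_p$, $K\log n/n\to0$ and $\rho_n\to0$.

**Assumption B.**

1. $F$ has a density $f$ with $(1+|t|)f(t)\le N$ for all $t$.
2. There are $x_0,x_1\in[-N,N]$ with $x_1-x_0\ge1/N$, such that $f\ge1/N$ on $[x_0,x_1]$ and $P(e^\circ>x_1\mid W)\ge1/N$ almost surely.

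**Assumption C.** One of the following holds.

1. For all $t$, $\bar F(t)>0$ and $(1+|t|)f(t)/\bar F(t)\le N\{1-\log\bar F(t)\}$. Moreover, for some $a\in(0,1]$,
$$
M(t)\le N\,P(e^\circ>t)^a\qquad\text{for all }t\ge0 .
$$
2. For some $x_2\le N$, we have $\varepsilon\le x_2$ almost surely and $P(C^\circ>x_2+1/N)\ge1/N$. In this case we set $a=1$.

We use one letter $N$ for brevity. Only the bounds in A.2 enter the estimator. The hazard condition in C.1 holds for centred Weibull and gamma laws with shape at least one, and for centred lognormal, Pareto and left-truncated normal laws.

**Property 1.** By A.1, $\|\sum_ph_px_p\|_2\asymp\|\mathbf h\|_{L_2}$. The stability of B-splines ([6], [23]) then gives
$$
\|R^\top\alpha\|_2\asymp K^{-1/2}|\alpha|,\qquad \|R^\top\alpha\|_\infty\lesssim K^{1/2}\|R^\top\alpha\|_2 .
$$
Also, the B-spline coefficients of a univariate spline are bounded by a constant times its supremum norm. (Property 4 of [14] has exponent $-1/2$ in the second inequality. A single B-spline shows that it must be $+1/2$.)

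**Property 2.** With probability tending to one, the smallest eigenvalue of $\mathbf R^\top\mathbf R$ is $\gtrsim n/K$. Indeed, $|R(w)|$ is bounded and the eigenvalues of $E(RR^\top)$ are of order $1/K$. The matrix Chernoff inequality [25] therefore bounds the exceptional probability by $dK\exp(-\epsilon n/K)$ for some $\epsilon>0$.

**Property 3.** There is $\theta_0=(g_0,s_0)\in\Theta_n$ such that the coefficient functions of $g_0$ and $s_0^\nu$ are uniformly within $O(\delta_n)$ of the $\beta_p$ and $\gamma_p$. Hence $\|g_0-m\|_\infty+\|s_0-\sigma\|_\infty\lesssim\delta_n$. To obtain $\theta_0$, round the coefficients of the best spline approximations to the grid, and use that the B-splines form a partition of unity.

**Property 4.** If $|u|+|v|\le1/2$, then $\sup_t|F(t+u+vt)-F(t)|\le2N(|u|+|v|)$. This follows from B.1, because $1+|x|\ge(1+|t|)/2$ for $x$ between $t$ and $t+u+vt$.

**Property 5.** Let $\xi$ be a random variable, let $Q(x)=P(\xi\ge x)$, and suppose $Q(t)>0$. For $q>1$,
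$$
E\frac1{Q(t\wedge\xi)}\le1+\log\frac1{Q(t)},\qquad E\frac1{Q(t\wedge\xi)^{q}}\le\frac q{q-1}\,Q(t)^{1-q}.
$$
Indeed, $P\{Q(\xi)\le x\}\le x$. So $Q(t\wedge\xi)$ is stochastically at least the maximum of $Q(t)$ and a uniform variable on $[0,1]$.

### 7.2 Proof of Theorem 1, Part 1

Lemma 1 shows that the sign in (4.1) gives a nonnegative mean wherever follow-up stops. Lemma 2 turns this into a quadratic lower bound, and Lemma 3 counts the candidates.

**Lemma 1.** *Let $\chi$ be the sign of an affine function and let $z\le\infty$. For absolutely continuous distribution functions $F_k=1-S_k$, $k=1,2$, put*
$$
I_z(F_1,F_2)=\int_{-\infty}^z\chi\,(S_2\,dF_1-S_1\,dF_2).
$$

*(a) $|I_z(F_1,F_2)-I_z(\tilde F_1,\tilde F_2)|\le6\sum_k\sup_t|F_k-\tilde F_k|$.*

*(b) If $\chi\cdot(F_1-F_2)=|F_1-F_2|$, then $I_z(F_1,F_2)\ge\int_{-\infty}^z|F_1-F_2|\,d(-S_1S_2)$.*

*Proof.* (a) Write
$$
S_2\,dF_1-\tilde S_2\,d\tilde F_1=(S_2-\tilde S_2)\,dF_1+\tilde S_2\,d(F_1-\tilde F_1)
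$$
and integrate the last term by parts. The integral over any half-line $(-\infty,x]$ is then at most $\sum_k\sup|F_k-\tilde F_k|$ in absolute value. The same holds with the indices exchanged. Finally, $\chi1_{(-\infty,z]}$ is almost everywhere a combination of two half-line indicators whose absolute coefficients sum to at most 3.

(b) On the interval where $S_1S_2>0$, put $\Gamma=\log S_2-\log S_1$. Then $S_2\,dF_1-S_1\,dF_2=S_1S_2\,d\Gamma$. Since $\chi\Gamma=|\Gamma|$ and $\chi$ changes value at no more than one point, $\chi\,d\Gamma=d|\Gamma|$. As $\Gamma(-\infty)=0$, for $x$ in this interval
$$
I_x(F_1,F_2)=(S_1S_2|\Gamma|)(x)+\int_{-\infty}^x|\Gamma|\,d(-S_1S_2).
$$
Drop the first term and use $|\Gamma|\ge|F_1-F_2|$. The measures on both sides of (b) vanish outside the interval, so letting $x$ increase proves the claim. □

**Lemma 2.** *For $\theta\in\Theta_n$ and $\omega=\omega_{12}(\theta,\theta_0)$,*
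$$
E\{T_{12}(\theta,\theta_0)\mid W_1,W_2\}\ge N_1\omega^2-N_2\delta_n\omega,\qquad |E\{T_{12}(\theta_0,\theta)\mid W_1,W_2\}|\le N_2\delta_n\omega .
$$

*Proof.* Let $\phi_1,\phi_2$ be the maps for the pair $(\theta,\theta_0)$. Their intercepts are bounded, and their slopes are bounded away from zero and infinity.

Condition on $(W_k,C_k)$, $k=1,2$, and put
$$
y_k=\frac{Y_k-g(W_k)}{s(W_k)},\qquad z=\min_k\frac{C_k-g(W_k)}{s(W_k)} .
$$
Almost surely $\Delta_11\{e_1<e_2\}=1\{y_1<y_2,\ y_1\le z\}$, and likewise with the indices exchanged. So the conditional mean of $T_{12}(\theta,\theta_0)$ is $\omega I_z(\tilde F_1,\tilde F_2)$, where $\chi=\operatorname{sgn}(\phi_1-\phi_2)$ and
$$
\tilde F_k(t)=F\Big(\frac{g_0-m}{\sigma}(W_k)+\frac{s_0}{\sigma}(W_k)\,\phi_k(t)\Big).
$$
By Properties 3 and 4 and Lemma 1(a), replacing $\tilde F_k$ by $F_k=F\circ\phi_k$ changes $I_z$ by $O(\delta_n)$. Lemma 1(b) applies to $F_1,F_2$. In particular $I_z(F_1,F_2)\ge0$ for all values of $C_1,C_2$.

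Given $W_1,W_2$, the event $\{C_1^\circ>x_1,\ C_2^\circ>x_1\}$ has probability at least $N^{-2}$. Put $l=(x_1-x_0)/4$ and $\phi^+=\max(\phi_1,\phi_2)$. On this event $\phi^+(z)\ge x_1-O(\delta_n)\ge x_1-l$. Hence $(-\infty,z]$ contains the interval
$$
\mathcal I=\{t:x_0+l\le\phi^+(t)\le x_1-l\}.
$$
This interval lies in a fixed bounded set and has length $\gtrsim1$. On $\mathcal I$, Assumption B.2 gives $S_1,S_2\ge1/N$ and $-(S_1S_2)'\gtrsim1$ almost everywhere. It also gives
$$
|F_1-F_2|\ge N^{-1}\min(|\phi_1-\phi_2|,l)\gtrsim|\phi_1-\phi_2| .
$$
Since $\phi_1-\phi_2$ is affine, $\int_{\mathcal I}|\phi_1-\phi_2|\,dt\gtrsim\omega$. So $I_z(F_1,F_2)\gtrsim\omega$ on the event, and the first inequality follows.

In $T_{12}(\theta_0,\theta)$ the residuals are formed with $\theta_0$. Both conditional distribution functions are then within $O(\delta_n)$ of $F$, and $I_z(F,F)=0$. The maps for $(\theta_0,\theta)$ are the $\phi_k^{-1}$. Inversion is Lipschitz in the coefficients on our range, so
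$$
\omega_{12}(\theta_0,\theta)\lesssim\omega.\tag{7.1}
$$
Lemma 1(a) now gives the second inequality. □

Define $D^2(\theta)=E\,\omega_{12}^2(\theta,\theta_0)$, $c_\theta=E\{(g-g_0)/s_0\}$ and $b_\theta=E(s/s_0)$. The numbers $c_\theta$, $b_\theta$ and $1/b_\theta$ are bounded. Since
$$
D^2(\theta)\ge2\operatorname{Var}\{(g-g_0)/s_0\}+2\operatorname{Var}(s/s_0),
$$
we have
$$
\|g-g_0-c_\theta s_0\|_2+\|s-b_\theta s_0\|_2\lesssim D(\theta).\tag{7.2}
$$

**Lemma 3.** *For each fixed $\epsilon>0$, $\ \sum_{\theta\in\Theta_n}\exp\{-\epsilon nD^2(\theta)\}\le\exp\{O(K+\log n)\}$.*

*Proof.* Round $(b_\theta,c_\theta)$ to a point $(\bar b,\bar c)$ of $n^{-1/2}\mathbb Z^2$. This divides $\Theta_n$ into $O(n)$ classes. Within a class, (7.2) gives
$$
\|g-(g_0+\bar cs_0)\|_2+\|s^\nu-\bar b^\nu s_0^\nu\|_2\lesssim D(\theta)+n^{-1/2}.
$$
The bound persists when the two centres are replaced by their orthogonal projections on the spline functions.

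Write the coefficient vector of $(g,s^\nu)$ as $(K/n)^{1/2}j$, where $j$ is an integer vector of length at most $2dK$. Write that of the projected centres as $(K/n)^{1/2}\bar j$. By Property 1, $|j-\bar j|^2\lesssim nD^2(\theta)+1$. The sum over the class is therefore at most a constant times $\sum_j\exp(-\epsilon'|j-\bar j|^2)$, for some $\epsilon'>0$. This sum factorizes over the coordinates and is at most $e^{O(K)}$. □

*Proof of Theorem 1, Part 1.* By Lemma 2,
$$
EV(\theta,\theta_0)\ge N_1D^2(\theta)-2N_2\delta_nD(\theta)\ge\tfrac34N_1D^2(\theta)-N_3\delta_n^2 .
$$
The variable $V(\theta,\theta_0)$ is a U-statistic with a bounded symmetric kernel. By (7.1) the kernel has variance $\lesssim D^2(\theta)$.

We use Bernstein's inequality for U-statistics ([16], Section 5). For $n_1$ observations and a kernel of order two that has variance $v$ and lies within $B$ of its mean, a downward deviation of size $x$ has probability at most $\exp\{-\lfloor n_1/2\rfloor x^2/(2v+2Bx/3)\}$. Taking $x=N_1D^2(\theta)/4+L\delta_n^2$ gives
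$$
P\big\{V(\theta,\theta_0)<\tfrac12N_1D^2(\theta)-(N_3+L)\delta_n^2\big\}\le\exp\big[-N_4n\{D^2(\theta)+L\delta_n^2\}\big],
$$
with $N_4$ independent of $L$. We have $n\delta_n^2\ge K+\log n$. By Lemma 3, for a large constant $L$ these probabilities sum to at most $1/n$.

Suppose that none of these events occurs. As $V$ is antisymmetric, $\max_{\theta'}V(\theta_0,\theta')\le(N_3+L)\delta_n^2$. By (4.2),
$$
\tfrac12N_1D^2(\hat\theta)-(N_3+L)\delta_n^2\le V(\hat\theta,\theta_0)\le\max_{\theta'}V(\hat\theta,\theta')\le(N_3+L)\delta_n^2 .
$$
So $D(\hat\theta)\lesssim\delta_n$. Now apply (7.2) and Property 3, with $b=b_{\hat\theta}$ and $c=c_{\hat\theta}$. □

Since $\hat\theta$ is independent of the second half of the sample, Markov's inequality also gives
$$
\|\hat g-m-c\sigma\|_{(n)}+\|\hat s-b\sigma\|_{(n)}=O_p(\delta_n).\tag{7.3}
$$

### 7.3 Proof of Theorem 1, Part 2

**Lemma 4.** *With probability tending to one,*
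$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L_2}\lesssim\|\hat Y^*-m\|_{(n)}+\delta_n+n^{-1}K\lambda_{\max}.
$$

*Proof.* Write $g_0=R^\top\alpha_0$ and $\mathbf H=\mathbf R^\top\mathbf R+\mathbf Q_\lambda$. Then
$$
\hat\alpha-\alpha_0=\mathbf H^{-1}\mathbf R^\top(\hat{\mathbf Y}^*-\mathbf R\alpha_0)-\mathbf H^{-1}\mathbf Q_\lambda\alpha_0 .
$$
On the event in Property 2, the operator norms satisfy $\|\mathbf H^{-1}\mathbf R^\top\|^2\le\|\mathbf H^{-1}\|\lesssim K/n$. Also $|\mathbf Q_\lambda\alpha_0|\lesssim\lambda_{\max}K^{1/2}$. Hence
$$
K^{-1/2}|\hat\alpha-\alpha_0|\lesssim\|\hat Y^*-g_0\|_{(n)}+n^{-1}K\lambda_{\max}.
$$
Properties 1 and 3 complete the proof. □

*Proof of Theorem 1, Part 2.* Since $\hat g-m\in\mathcal V$, Part 1 gives $|c|D_\sigma\lesssim\delta_n$. By (7.3), $\|\hat g-m\|_{(n)}=O_p(\delta_n)$. In view of Lemma 4, it remains to show that $P(\hat D>1/\log n)\to1$.

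Let $\sigma^\perp$ be $\sigma$ minus its orthogonal projection on the spline functions. Then $D_\sigma\le\|\sigma^\perp\|_2\lesssim1$ and $\|\sigma^\perp\|_\infty\lesssim K^{1/2}$. So $\|\sigma^\perp\|_{(n)}^2$ has mean at least $D_\sigma^2$ and variance $O(K/n)$.

The vector $n_2^{-1}\sum_{i\in I_2}R(W_i)\sigma^\perp(W_i)$ has mean zero and expected squared length $O(1/n)$. By Property 2, the least squares spline fit to $\sigma^\perp$ has squared empirical norm $O_p(K/n)$. Thus $\min_\alpha\|\sigma-R^\top\alpha\|_{(n)}\ge D_\sigma-o_p(1)$. By (7.3), $\hat D\ge bD_\sigma-o_p(1)$. □

### 7.4 Proof of Theorem 1, Part 3

The estimated errors and their censoring times are dependent through $W$. Moreover, the tail may be observed only on a small set of covariate values. The next lemma deals with both difficulties. Its proof uses the intermediate survival function of [19] and the martingale method of [12].

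**Lemma 5.** *Let Assumptions A–C hold, and let $\tau$ be as in Part 3. Let $u,v$ be nonrandom functions of $W$ with $h=|u|+|v|\le\eta_n$, where $\eta_n\log^2n\to0$. Put $\psi_W(t)=t+u(W)+v(W)t$ and $\tilde e=\psi_W^{-1}(e^\circ)$. Let $\tilde\mu$ be the Kaplan–Meier mean of $(\tilde e_i,\Delta_i)_{i\in I_2}$, defined as in Section 4.2. Then, uniformly in $u,v$,*
$$
\tilde\mu=O_p\big(\|h\|_{1/\tau}+n^{-a}+n^{-1/2}\log n\big).
$$

*Proof.* Put $\tilde\varepsilon=\psi_W^{-1}(\varepsilon)$ and $\tilde C=\psi_W^{-1}(C^\circ)$. Define
$$
J_W(t)=P(\tilde C\ge t\mid W),\qquad J(t)=EJ_W(t),\qquad \pi(t)=P(\tilde e\ge t)=E\{J_W(t)\bar F(\psi_W(t))\}.
$$
As $Y,C\ge0$, there is a constant $t_0$ below $\varepsilon$, $\tilde\varepsilon$ and $\tilde C$. Let $\hat S$ be the Kaplan–Meier survival function and $e_{\max}=\max_i\tilde e_i$. Because $E\varepsilon=0$,
$$
\tilde\mu=\int_{t_0}^\infty\big[\hat S(t)1\{t\le e_{\max}\}-\bar F(t)\big]\,dt.\tag{7.4}
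$$
Steps 1–3 treat Assumption C.1, and Step 4 treats C.2.

*Step 1: tail inequalities.* Let $\Lambda=-\log\bar F$ and $\ell=1+\Lambda$, and define $T$ by $\Lambda(T)=2\log n$. Since $f$ is bounded, $M(0)\gtrsim1$, and so $P(e^\circ>0)\gtrsim1$. Also $M(t_0)=-t_0$. Hence $P(e^\circ>t)\gtrsim M(t)^{1/a}$ for all $t\ge t_0$.

The hazard condition says that $(\log\ell)'\le N/(1+|t|)$. Therefore
$$
|\Lambda(x)-\Lambda(t)|\lesssim\xi\,\ell(t)\qquad\text{if }|x-t|\le\xi(1+|t|),\quad \xi\le\tfrac12 .\tag{7.5}
$$
From now on $t\in[t_0,T]$, so that $\eta_n\ell(t)\to0$ uniformly. Put $\Gamma_W=\Lambda\circ\psi_W-\Lambda$. Using (7.5) with $\xi=h(W)$, and then with $\xi=1/\{2\ell(t)\}$, gives
$$
|\Gamma_W(t)|\lesssim h(W)\ell(t),\qquad \bar F(\psi_W(t))\asymp\bar F(t),\qquad M(t)\gtrsim\frac{(1+|t|)\bar F(t)}{\ell(t)} .\tag{7.6}
$$
Let $t'=t+\eta_n(1+|t|)$. The last bound shows that $M(t)-M(t')\lesssim\eta_n\ell(t)M(t)$, so $M(t')\ge M(t)/2$. Moreover $\pi(t)\ge P(e^\circ>t')$ and $\bar F(t)\ge P(e^\circ>t)$. Together with (7.6), this yields on $[t_0,T]$
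$$
\pi\asymp\bar FJ,\qquad \pi\gtrsim M^{1/a},\qquad J\gtrsim M^{1/a-1}/\ell,\qquad \ell\lesssim1+|\log M| .\tag{7.7}
$$
Since $M(T)\gtrsim n^{-2}/\log n$, we also have $\log\{1/\pi(T)\}\lesssim\log n$.

*Step 2: bias.* Define the cumulative hazard of the uncensored observations by
$$
\Lambda^*(t)=\int_{t_0}^t\frac{P(\tilde e\in dx,\Delta=1)}{\pi(x)}=E\int_{t_0}^{t\wedge\tilde e}\frac{d\Lambda(\psi_W(x))}{\pi(x)},
$$
and put $S^*=e^{-\Lambda^*}$. The last expectation, with $\Lambda$ in place of $\Lambda\circ\psi_W$, equals $\Lambda(t)$. Subtract the two and integrate by parts. Since $1/\pi$ is nondecreasing and $\Gamma_W$ is continuous with $\Gamma_W(t_0)=0$, we get
$$
|\Lambda^*(t)-\Lambda(t)|\le2E\frac{\sup_{t_0\le x\le t}|\Gamma_W(x)|}{\pi(t\wedge\tilde e)}\lesssim\ell(t)\,E\frac{h(W)}{\pi(t\wedge\tilde e)} .\tag{7.8}
$$
By Property 5 this is $O(\eta_n\log^2n)=o(1)$. Thus $S^*\asymp\bar F$ and $|S^*-\bar F|\lesssim\bar F|\Lambda^*-\Lambda|$.

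We next bound (7.8) more precisely. By (7.7),
$$
\pi(t\wedge\tilde e)\gtrsim\bar F(t\wedge\tilde\varepsilon)\,J(t\wedge\tilde C).
$$
By (7.6), $\bar F(t\wedge\tilde\varepsilon)\asymp\bar F(\psi_W(t)\wedge\varepsilon)$. Property 5 then gives $E\{1/\bar F(t\wedge\tilde\varepsilon)\mid W,C\}\lesssim\ell(t)$. Hölder's inequality and Property 5 with $q=1/(1-\tau)$ now yield
$$
|\Lambda^*(t)-\Lambda(t)|\lesssim\ell(t)^2\,E\frac{h(W)}{J(t\wedge\tilde C)}\lesssim\ell(t)^2\,\|h\|_{1/\tau}\,J(t)^{-\tau}.
$$
Insert (7.7) and substitute $x=M(t)$, so that $dx=-\bar F(t)\,dt$. Since $\tau(1/a-1)<1$,
$$
\int_{t_0}^T|S^*-\bar F|\,dt\lesssim\|h\|_{1/\tau}\int_0^{-t_0}(1+|\log x|)^3x^{-\tau(1/a-1)}\,dx\lesssim\|h\|_{1/\tau}.\tag{7.9}
$$

*Step 3: stochastic error.* Let $\mathsf N(t)$ count the uncensored $\tilde e_i\le t$, and let $\mathsf Y(t)$ count the $\tilde e_i\ge t$. In the filtration of the observed failure and censoring processes, $\mathsf M=\mathsf N-\int\mathsf Y\,d\Lambda^*$ is a martingale with predictable variation $\int\mathsf Y\,d\Lambda^*$. This does not require independent censoring, because $\Lambda^*$ is the hazard of the observed failures.

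Duhamel's identity ([10], Chapter 3) gives
$$
\mathsf L(t):=\frac{\hat S(t\wedge e_{\max})}{S^*(t\wedge e_{\max})}=1-\int_{t_0}^t\mathsf L(x-)\frac{1\{\mathsf Y(x)>0\}}{\mathsf Y(x)}\,d\mathsf M(x).
$$
So $\mathsf L$ is a nonnegative martingale on $[t_0,T]$, with mean one and no upward jumps. Fix $z>1$, and let $\varsigma$ be the first time that $\mathsf L$ reaches $z$. Then $P(\varsigma\le T)\le1/z$ and $|\mathsf L(t\wedge\varsigma)-1|\le z$.

As $\mathsf Y(x)$ is binomial, $E[1\{\mathsf Y(x)>0\}/\mathsf Y(x)]\le2/\{n_2\pi(x)\}$. Property 5 with $q=2$ gives $\int_{t_0}^td\Lambda^*/\pi\le2/\pi(t)$. Hence
$$
E\{\mathsf L(t\wedge\varsigma)-1\}^2\le\frac{4z^2}{n_2\pi(t)} .
$$
Also $P(e_{\max}<t)=\{1-\pi(t)\}^{n_2}\le\min[1,\{n_2\pi(t)\}^{-1/2}]$. On $\{\varsigma>T\}$,
$$
|\hat S(t)1\{t\le e_{\max}\}-S^*(t)|\le S^*(t)\big[|\mathsf L(t\wedge\varsigma)-1|+1\{e_{\max}<t\}\big].
$$
By (7.7), the integral of the right-hand side over $[t_0,T]$ has expectation
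$$
\lesssim z\int_{t_0}^T\bar F\min\{1,(n\pi)^{-1/2}\}\,dt\lesssim z\int_0^{-t_0}\min\{1,n^{-1/2}x^{-1/(2a)}\}\,dx\lesssim z\big(n^{-a}+n^{-1/2}\log n\big).
$$
Finally, $P(e_{\max}>T)\lesssim n\bar F(T)=1/n$ and $M(T)\lesssim n^{-2a}$. Since $z$ is arbitrary, (7.4) and (7.9) prove the lemma under C.1.

*Step 4: bounded errors.* Under C.2 take $T=x_2+1/(2N)$. Then $\tilde\varepsilon\le T$ and $J(T)\ge1/N$. On $[t_0,T]$ define
$$
S_1(t)=1-\int_{t_0}^t\frac{d\mathsf N}{n_2J},\qquad S_2(t)=\frac{\mathsf Y(t)}{n_2J(t)} .
$$
Their means are
$$
1-E\int_{t_0}^t\frac{J_W}{J}\,d(F\circ\psi_W)\qquad\text{and}\qquad E\Big\{\frac{J_W(t)}{J(t)}\bar F(\psi_W(t))\Big\}.
$$
Both equal $\bar F(t)$ if $F\circ\psi_W$ is replaced by $F$. The function $J_W/J$ has uniformly bounded size and variation. So Property 4 and integration by parts show that both means are within $O(\|h\|_1)$ of $\bar F$. By the Dvoretzky–Kiefer–Wolfowitz inequality and another integration by parts, $S_1$ and $S_2$ are uniformly within $O_p(\xi_n)$ of $\bar F$, where $\xi_n=\|h\|_1+n^{-1/2}$.

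The functions $S_1$ and $\hat S$ start at one and change only at uncensored observations. At such a point $x$, with $j=1/\mathsf Y(x)$,
$$
(S_1-\hat S)(x)=(1-j)(S_1-\hat S)(x-)+j\{S_1(x-)-S_2(x)\}.
$$
By induction, $|S_1-\hat S|\le\sup_x|S_1(x-)-S_2(x)|=O_p(\xi_n)$. For $t>e_{\max}$ we have $S_2(t)=0$, and hence $\bar F(t)=O_p(\xi_n)$ uniformly. So (7.4) is $O_p(\xi_n)$. □

*Proof of Theorem 1, Part 3.* Since $\sigma$ is uniformly within $O(\rho_n)$ of a spline function, (7.3) gives $\hat D=O_p(\delta_n)=o_p(1/\log n)$. So the indicator in (4.3) equals one with probability tending to one.

Condition on the first half of the sample, on the event of Part 1. Put
$$
v=\frac{\hat s}{b\sigma}-1,\qquad u=\frac{\hat g-m-c\sigma}{\sigma}-cv .
$$
Then $\psi_W^{-1}(e^\circ)=c+b\{Z-\hat g(W)\}/\hat s(W)$. The Kaplan–Meier mean is equivariant under increasing affine maps, so $\tilde\mu=c+b\hat\mu$.

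Part 1 gives $\|h\|_2\lesssim\delta_n$. Both $\hat g-m-c\sigma$ and $\hat s^\nu-b^\nu\sigma^\nu$ are uniformly within $O(\rho_n)$ of spline functions. Property 1 therefore gives $\|h\|_\infty\lesssim K^{1/2}\delta_n$. Thus Lemma 5 applies, and
$$
\|h\|_{1/\tau}\le\|h\|_2^{2\tau}\|h\|_\infty^{1-2\tau}\lesssim K^{1/2-\tau}\delta_n .
$$
We obtain $c+b\hat\mu=O_p(K^{1/2-\tau}\delta_n+n^{-a})$, and in particular $\hat\mu=O_p(1)$. The result follows from the identity
$$
\hat g+\hat\mu\hat s-m=(\hat g-m-c\sigma)+\hat\mu(\hat s-b\sigma)+(c+b\hat\mu)\sigma,
$$
together with (7.3) and Lemma 4. □

### 7.5 Proof of Theorem 2

*Upper bound.* By [23], $\rho_n\lesssim K^{-r}$. So $\delta_n$ and $K\lambda_{\max}/n$ are $O(n^{-r/(2r+1)})$, and $K^{1/2}\delta_n\log^2n\to0$. If $a>1/3$, apply Theorem 1, Part 3 with $\tau=1/2$.

If $a\le1/3$, then $r>1\ge(1+a)/\{2(1-a)\}$. The inequality between the outer terms is equivalent to
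$$
r-\tfrac12+\frac a{1-a}>a(2r+1).
$$
For $\tau$ close enough to $a/(1-a)$ we therefore have $K^{1/2-\tau}\delta_n\lesssim n^{-a}$. The bound is uniform because Theorem 1 allows the law to vary with $n$.

*Lower bound.* We treat the two terms of $r_n$ separately. In both cases $\sigma\equiv1$ and $\beta_2=\dots=\beta_d=0$.

For the term $n^{-a}$ we may assume $a<1/2$. Let $Y_0$, $C$ and $W$ be independent, with $Y_0$ and $C$ exponential with rates $1$ and $1/a-1$. Put
$$
t_n=a\log(2n),\qquad Y_1=Y_0-(Y_0-t_n)_+/2 .
$$
The hazard rates of $Y_0$ and $Y_1$ lie in $[1,2]$ on $[0,\infty)$. So their survival functions satisfy $S_k(t)\le e^{-t}$, and for $t\ge0$
$$
E(Y_k-t)_+\le S_k(t)\le S_k(t)^ae^{-(1-a)t}=P(Y_k\wedge C>t)^a .
$$
Assumption B and the hazard condition follow from the same bounds on the hazard rates. Both models therefore belong to $\mathcal P(r,a,N)$ for large $N$.

Their intercepts differ by $e^{-t_n}/2=(2n)^{-a}/2$. An observation is the same in both models unless $Y_0\wedge C>t_n$, which has probability $1/(2n)$. So the two samples coincide with probability at least $1/2$. Under one of the two models, any estimator then has error $\gtrsim n^{-a}$ with probability at least $1/4$.

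For the other term we use the standard hypercube argument. Let $C=\infty$, and let $\varepsilon+3$ have the gamma density $x^2e^{-x}/2$. Then $M\le3\bar F$ on $[0,\infty)$, and Assumptions B and C.1 hold. Rescale the range of $U_1$ to $[0,1]$, and put $k=\lceil n^{1/(2r+1)}\rceil$. Fix a smooth nonzero function $\varphi\ge0$ supported in $(0,1)$. For $\iota\in\{0,1\}^k$ set
$$
\beta_{1,\iota}(u)=4+\epsilon_0k^{-r}\sum_{j=1}^k\iota_j\varphi(ku-j+1).
$$
For small $\epsilon_0$ these models belong to $\mathcal P(r,a,N)$.

The function $\sqrt f$ is absolutely continuous with a square integrable derivative. So the laws of the samples at neighbouring vertices have squared Hellinger distance $\lesssim n\epsilon_0^2k^{-2r-1}$, which is at most one for small $\epsilon_0$. Under this condition Assouad's lemma ([27], Theorem 2.12) states that every estimator of $\iota$ has expected Hamming loss $\gtrsim k$ at some vertex. The loss is at most $k$, so it is $\gtrsim k$ with probability bounded away from zero.

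Apply this to the vertex whose intercept is nearest to $\check\beta_1$ in $L_2$. We obtain $\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_{L_2}\gtrsim k^{-r}$ with probability bounded away from zero. □
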